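# When Is First-Order Few-Round Learning Stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-round learning prepares an initial model for federated learning (FL). In each episode, a random group of $K$ out of $N$ clients runs $R$ rounds of FedAvg with $E$ local steps, and the gradient at the resulting model is applied to the initial model. We ask whether this procedure converges on strongly convex quadratics. It does for $K=1$ and for $K=N$. We show that it can diverge at every group size in between, even if all clients have the same minimizer. For these sizes, stability is unconditional exactly when $E=1$ or $(E,R)=(2,1)$. For any fixed local learning rate and $E\ge2$, we determine up to a constant factor how large a group must be to guarantee stability. Its effective size $K(N-1)/(N-K)$ must be of order $\rho^R/R$, where $\rho>1$ is the worst-case condition number of one FedAvg round. The same threshold holds for every rule in which clients return a fixed linear combination of local gradients, with one exception up to scale. The exception is to use one further FedAvg round as the meta-update. This rule is always stable and needs no additional communication.

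## 1 Introduction

In federated learning, clients train a shared model by alternating local updates with averaging at a server [2]. Since each round is expensive, a good starting point is valuable. Park, Han, Kim, Seo and Moon [1] proposed to learn this starting point by meta-learning [3]. In their *few-round learning*, a task is a group of clients and adaptation consists of $R$ rounds of FedAvg within that group. To avoid exchanging second derivatives, they use a first-order meta-update.

### 1.1 Backgrounds and Main Contributions

**Motivation.** First-order meta-learning is known to be biased. On strongly convex quadratics it nevertheless converges, because it is stochastic gradient descent on a strongly convex surrogate loss [4, 6]. Those results concern tasks that adapt by gradient descent. The analysis in [1] concerns groups, but it identifies the first-order direction with the true meta-gradient, and so does not measure the effect of the approximation.

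**Goal and challenge.** We want to know which combinations of group size, local steps and rounds make meta-training stable. The difficulty is that a group averages two different things. Its gradient involves the average Hessian $H_A$, while its FedAvg round involves the average $M_A$ of the matrices $(I-\alpha H_k)^E$. These averages need not commute. Meta-training is driven by $\mathbb E[H_AM_A^R]$, which is generally not symmetric.

**Key idea.** Suppose that one round contracts a fast direction by a factor $a$ and a slow direction by a factor $b>a$. The restoring force along the fast direction is then of order $a^R$. Group sampling leaks part of the fast direction into the slow one, where it survives adaptation, and the final gradient leaks it back. We show that this feedback can have the wrong sign. Its worst-case size relative to the restoring force is of order $(b/a)^R/(RK_{\rm eff})$, where $K_{\rm eff}$ is the effective group size.

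**Comparison with personalized FL.** Personalized FL [5] corresponds to $K=1$, where the two matrices commute. At $K=N$ they need not commute, but there is no sampling. The instability requires both averaging within a group and randomness across groups.

**Main contributions.** For strongly convex quadratic clients, we prove the following.

- We give a **complete classification** of the tuples $(N,K,E,R)$ for which the update of [1] is always stable (Theorem 1).
- We prove a **tight, dimension-free threshold** $K_{\rm eff}\asymp\rho^R/R$. It holds however small the local learning rate is, and however close the condition number is to one (Theorem 2).
- We identify the **unique client message, up to scale, that is stable for all $R$** among fixed linear combinations of local gradients (Theorem 3).

### 1.2 Related Works

**First-order meta-learning.** The closest work is that of Charles and Konečný [6]. They consider clients that return linear combinations of local gradients, and show that on quadratics the server optimizes a surrogate loss. This covers our case $K=1$, and we borrow their way of describing client messages. The one-step quadratic case appears in [4]. Later analyses treat several adaptation steps [7] and reinforcement learning [8], and bound the first-order bias when gradients are bounded. In all these works each client adapts alone. Our results show that the surrogate principle of [6] fails when groups adapt, and determine which messages restore it.

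**Federated training and pretraining.** Charles and Rush [9] show that FedAvg can cycle on non-quadratic losses. In our examples FedAvg converges linearly to the common minimizer in every group, and only the outer loop fails. The use of a FedAvg displacement as a pseudo-gradient is standard [10]. Reptile [11] uses the whole adaptation displacement, and CoPreFL [12] takes its meta-step from the adapted model. These two updates are outside the family studied here.

**Products of positive definite matrices.** The symmetrized product of two positive definite matrices can be indefinite [13], and longer products can have negative eigenvalues [14]. We cannot choose the factors freely. Both are averages over the same clients, and every $K$-subset of the population contributes to the expectation.

## 2 Few-Round Learning on Quadratics

### 2.1 Problem Setup

**Federated learning.** There are $N\ge2$ clients, with losses

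$$f_k(\theta)=\tfrac12(\theta-z_k)^\top H_k(\theta-z_k),\qquad \theta\in\mathbb R^d .$$

We call this collection a *population*. As in the analysis of [1], each client uses the same loss for adaptation and for the meta-update. For a client-indexed quantity $Y_k$, we write $Y_A$ for its average over a group $A$ and $\bar Y$ for its average over the population.

In one round, each member of $A$ takes $E$ full-gradient steps with learning rate $\alpha$, and the server averages the results. Put $X_k=I-\alpha H_k$ and $M_k=X_k^E$. A round is an affine map with linear part $M_A$. Under Assumption 1 below it has a unique fixed point $\theta_A^\star$, and $R\ge1$ rounds started at $\phi$ produce

$$\theta^R=\theta_A^\star+M_A^R(\phi-\theta_A^\star).$$

**Problem formulation.** The objective of [1] is $F(\phi)=\mathbb E_A[f_A(\theta^R)]$. It is a quadratic with positive definite Hessian $\mathbb E[M_A^RH_AM_A^R]$.

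### 2.2 Meta-Training

At the end of episode $t$, each member of the group $A_t$ returns a message $q(H_k)(\theta^R-z_k)$. The server sets

$$\phi^{t+1}=\phi^t-\frac{\beta_t}{K}\sum_{k\in A_t}q(H_k)(\theta^R-z_k).\tag{1}$$

The *rule* $q$ is a polynomial with $q(0)=0$. Every fixed linear combination of gradients along a local gradient descent trajectory from $\theta^R$ has this form. Two rules are of special interest.

- The **gradient rule** $q(h)=h$ is the update of [1].
- A **matched rule** is a positive multiple of $q(h)=1-(1-\alpha h)^E$. The group runs one more FedAvg round, and the server uses $\theta^R-\theta^{R+1}$ as its direction.

Both use $R+1$ communication rounds per episode. With $G_k=q(H_k)$, equation (1) becomes

$$\phi^{t+1}=\phi^t-\beta_t(B_t\phi^t-r_t),\qquad B_t=G_{A_t}M_{A_t}^R,$$

where $r_t$ depends only on $A_t$. Define

$$B=\mathbb E_A[G_AM_A^R].$$

A population is **stable** if all eigenvalues of $B$ have positive real part. It is **unstable** if $B$ has a negative real eigenvalue.

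## 3 Convergence Analysis

We make the following assumptions throughout.

**Assumption 1.** *Each $H_k$ is symmetric with $\mu I\preceq H_k\preceq LI$, where $0<\mu<L$. Also $0<\alpha<1/L$.*

**Assumption 2.** *The groups $A_t$ are independent, uniformly random $K$-subsets of the clients.*

**Assumption 3.** *The rule $q$ is positive on $[\mu,L]$.*

Without Assumption 3, even identical scalar clients can fail to be stable. We use the notation

$$a=(1-\alpha L)^E,\qquad b=(1-\alpha\mu)^E,\qquad \rho=\frac ba,\qquad \nu=\frac1{K_{\rm eff}}=\frac{N-K}{K(N-1)} .$$

The spectrum of each $M_k$ lies in $[a,b]$. We also have $G_k=g(M_k)$, where $g(m)=q\big((1-m^{1/E})/\alpha\big)$. Let $g_{\min}$ and $g_{\max}$ be the extreme values of $g$ on $[a,b]$. We call deterministic rates *decaying* if $0<\beta_t<1/g_{\max}$, $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$.

We begin with two lemmas based on standard arguments. The first translates the spectral definitions into statements about training. The second is the finite-population correction. The Supplementary Material contains complete proofs of all statements.

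**Lemma 1.**

*(a) For a stable population and decaying rates, $\phi^t\to B^{-1}\mathbb E[r_0]$ almost surely.*

*(b) For an unstable population and Lebesgue-almost every $\phi^0$, the quantity $\mathbb E\|\nabla F(\phi^t)\|^2$ grows exponentially under every constant rate $\beta>0$. Under any given decaying rates, $(\phi^t)$ is almost surely unbounded for almost every $\phi^0$.*

**Lemma 2.** *For client-indexed matrices of compatible sizes, $\mathbb E[Y_AZ_A]=(1-\nu)\bar Y\bar Z+\nu\,\overline{YZ}$.*

The first theorem determines when the update of [1] needs no further condition.

**Theorem 1.** *Use the gradient rule, and fix $\mu,L,N,K,E,R$. Every population is stable for every $\alpha\in(0,1/L)$ if and only if*

$$K\in\{1,N\},\qquad\text{or}\qquad E=1,\qquad\text{or}\qquad(E,R)=(2,1).$$

*In all other cases, some population in dimension two with all $z_k=0$ is unstable for every $\alpha$ sufficiently close to $1/L$.*

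One might hope to avoid the instability by reducing $\alpha$ or enlarging the group. Our main theorem quantifies what this achieves.

**Theorem 2.** *Fix $\mu,L,\alpha,E$ and a rule $q$ that is not matched. There are constants $c,C>0$, depending only on these data, such that the following hold for all $R\ge1$ and $2\le K\le N-1$.*

*(i) If $K_{\rm eff}\ge C\rho^R/R$, every population in every dimension is stable.*

*(ii) If $K_{\rm eff}\le c\rho^R/R$, some population in dimension three is unstable. It has at most three distinct losses, all minimized at the origin.*

*The gradient rule is not matched when $E\ge2$, and for it one can take $C=(1-\alpha L)/(\alpha\mu E)$.*

Solving for $R$, the transition from guaranteed stability to possible divergence occurs at

$$R=\log_\rho K_{\rm eff}+\log_\rho\log K_{\rm eff}+O(1).$$

Doubling the effective group size therefore buys only a bounded number of rounds. Leaving out a single client in each episode gives $K_{\rm eff}=(N-1)^2$, which already limits the guarantee to $O(\log N)$ rounds.

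**Theorem 3.** *Fix $\mu,L,\alpha,E$ and $2\le K\le N-1$. A rule makes every population stable for every $R$ if and only if it is matched. For $q(h)=1-(1-\alpha h)^E$, update (1) is stochastic gradient descent on the strongly convex function*

$$\widetilde F(\phi)=\tfrac12\,\mathbb E_A\big[(\phi-\theta_A^\star)^\top(I-M_A)M_A^R(\phi-\theta_A^\star)\big].$$

If the clients share a minimizer, the limit in Lemma 1(a) is that point, which minimizes $F$. Otherwise the usual first-order bias remains, for the matched rule as well.

## 4 Conclusion

First-order few-round learning can diverge on problems where every group's FedAvg run converges and the meta-objective is strongly convex. We classified when this is possible and showed that ruling it out requires an effective group size of order $\rho^R/R$. Among fixed linear combinations of local gradients, the only message that removes this requirement is the displacement from one more round of the same local procedure.

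---

# Supplementary Material

We use two standard facts from Lyapunov theory. If all eigenvalues of $B$ have positive real part, there is $W\succ0$ with $WB+B^\top W=I$. Conversely, if $W\succ0$ and $u^\top WBu>0$ for all real $u\ne0$, then all eigenvalues of $B$ have positive real part.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

**Stable case.** Let $\phi^\circ=B^{-1}\mathbb E[r_0]$, take $W\succ0$ with $WB+B^\top W=I$, and put $V_t=(\phi^t-\phi^\circ)^\top W(\phi^t-\phi^\circ)$. There are finitely many groups, so for some constants $c',C'>0$,

$$\mathbb E[V_{t+1}\mid A_0,\dots,A_{t-1}]\le(1+C'\beta_t^2)V_t-c'\beta_tV_t+C'\beta_t^2 .$$

For a nonnegative process satisfying this inequality with $\sum\beta_t^2<\infty$, the Robbins–Siegmund theorem [15] says that almost surely $V_t$ converges and $\sum\beta_tV_t<\infty$. Since $\sum\beta_t=\infty$, the limit is zero.

**Unstable case, constant rate.** Choose $w\neq0$ and $\sigma>0$ with $w^\top B=-\sigma w^\top$. The scalar

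$$y_t=w^\top\mathbb E[\phi^t]+w^\top\mathbb E[r_0]/\sigma$$

satisfies $y_{t+1}=(1+\beta\sigma)y_t$. It is nonzero for all $\phi^0$ outside a hyperplane. The map $\nabla F$ is affine with invertible linear part, so Jensen's inequality gives the claim.

**Unstable case, decaying rates.** The series $Z_t=\sum_{j\ge t}\beta_j(B_j-B)$ has independent centered terms with summable variances. Almost surely it converges and $Z_t\to0$. Fix such a sequence of groups.

The difference of two runs satisfies $\Delta^{t+1}=(I-\beta_tB_t)\Delta^t$. Put $\chi^t=(I-Z_t)\Delta^t$. From $Z_t=Z_{t+1}+\beta_t(B_t-B)$ we obtain, for large $t$,

$$\chi^{t+1}=(I-\beta_t\widetilde B_t)\chi^t,\qquad \widetilde B_t=(B-Z_{t+1}B_t)(I-Z_t)^{-1}\longrightarrow B .$$

Choose $\eta\in(0,\sigma)$ so that $D=-B-\eta I$ has no eigenvalue on the imaginary axis. Split $\mathbb R^d$ into the invariant subspaces of $D$ for the right and left half-planes. The first is nonzero. Solving Lyapunov's equation on each subspace gives a symmetric $W$ that has a positive eigenvalue and satisfies $WD+D^\top W\succ0$.

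For $V(\chi)=\chi^\top W\chi$ and all $t$ beyond some $t_0$,

$$\begin{aligned}V(\chi^{t+1})&=(1+2\eta\beta_t)V(\chi^t)+\beta_t(\chi^t)^\top\big(WD+D^\top W+o(1)\big)\chi^t\\&\ge(1+2\eta\beta_t)V(\chi^t).\end{aligned}$$

Since $\beta_t\|B_t\|<1$, the map $\Delta^0\mapsto\chi^{t_0}$ is invertible. Hence some $\Delta^0$ has $V(\chi^{t_0})>0$, and for this choice $\|\Delta^t\|\to\infty$. The initial points with bounded runs therefore form an empty set or a proper affine subspace. Fubini's theorem completes the proof. ∎

### A.2 Proof of Lemma 2

Separating equal and unequal pairs of clients gives

$$\mathbb E[Y_AZ_A]=\frac1K\,\overline{YZ}+\frac{K-1}{K}\cdot\frac{N\bar Y\bar Z-\overline{YZ}}{N-1}.$$

The coefficient of $\overline{YZ}$ is $\nu$, and that of $\bar Y\bar Z$ is $1-\nu$. ∎

## B Proof of Theorem 1

### Step 1: The stable cases

If $K=1$ or $E=1$, then $H_A$ and $M_A$ are commuting positive definite matrices, so $B\succ0$. If $K=N$, then $B=\bar H\bar M^R$ is similar to $\bar H^{1/2}\bar M^R\bar H^{1/2}\succ0$.

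Let $(E,R)=(2,1)$. Convexity of the squared norm gives $\|X_Au\|^2\le u^\top M_Au$. Also $\|M_Au\|^2\le b\,u^\top M_Au$. Thus, for $u\ne0$,

$$\alpha\,u^\top H_AM_Au=u^\top M_Au-\langle X_Au,M_Au\rangle\ge(1-\sqrt b)\,u^\top M_Au>0 .$$

Averaging over $A$ proves stability.

In the remaining cases, $2\le K\le N-1$. Rescale so that $L=1$. We construct the Hessians as $H_k=I-X_k$ with $0\preceq X_k\preceq(1-\mu)I$, and first evaluate $B$ at $\alpha=1$.

### Step 2: The case $E\ge2$, $R\ge2$

Let $P_\pm$ be the orthogonal projections onto the lines spanned by $(1,\pm1)^\top$. Two special clients have $X_k=\delta P_+$ and $X_k=\delta P_-$, where $\delta>0$ is small. All others have $X_k=(1-\mu)e_2e_2^\top$.

Conjugation by $\operatorname{diag}(-1,1)$ permutes the Hessians, so $B$ is diagonal for every $\alpha$. We compute the contribution of each group to $B_{11}$.

A group with no special client has $M_Ae_1=0$ and contributes zero. A group with both has $M_Ae_1=(\delta^E/K)e_1$ and contributes $O(\delta^{2E})$.

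A group with exactly one has $M_A=\lambda e_2e_2^\top+\delta^EP_\pm/K$, where $\lambda=(1-1/K)(1-\mu)^E>0$. Since $R\ge2$,

$$M_A^Re_1=\pm\frac{\lambda^{R-1}\delta^E}{2K}\,e_2+O(\delta^{2E}),\qquad e_1^\top H_Ae_2=\mp\frac{\delta}{2K}.$$

Its contribution is therefore

$$-\frac{\lambda^{R-1}}{4K^2}\,\delta^{E+1}+O(\delta^{2E}).$$

Such groups have positive probability because $K<N$. As $E+1<2E$, we get $B_{11}<0$ for small $\delta$.

### Step 3: The case $E\ge3$, $R=1$

Here $0<\nu<1$, and Lemma 2 gives $B=\bar M-(1-\nu)\bar X\bar M-\nu\overline{XM}$.

Take $X_k=\xi_kv_kv_k^\top$ with $v_k=(\sin\varepsilon t_k,\cos\varepsilon t_k)^\top$ and $0\le\xi_k\le1-\mu$. Write $m_k=\xi_k^E$, and suppose that $\overline{mt}=0$. As $\varepsilon\to0$,

$$\begin{aligned}
B_{11}&=\varepsilon^2\,\overline{(1-\nu\xi)mt^2}+O(\varepsilon^4),\\
B_{12}&=-\varepsilon\big((1-\nu)\,\bar m\,\overline{\xi t}+\nu\,\overline{\xi mt}\big)+O(\varepsilon^3),\\
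B_{21}&=-\varepsilon\nu\,\overline{\xi mt}+O(\varepsilon^3),\\
B_{22}&=\bar m-(1-\nu)\bar\xi\bar m-\nu\,\overline{\xi m}+O(\varepsilon^2).
\end{aligned}$$

The leading term of $B_{22}$ lies in $[0,1]$. Hence

$$\lim_{\varepsilon\to0}\varepsilon^{-2}\det B\le\overline{mt^2}-\nu(1-\nu)\,\bar m\cdot\overline{\xi mt}\cdot\overline{\xi t}.\tag{2}$$

Choose

$$(\xi_1,\xi_2,\xi_3)=\Big(1-\mu,\ \frac{1-\mu}2,\ \delta\Big),\qquad t_1=\frac1{m_1},\quad t_2=-\frac{1+m_3t_3}{m_2},\quad t_3=\delta^{-5/4},$$

and $\xi_k=t_k=0$ for $k>3$. Then $\overline{mt}=0$.

Let $\delta\to0$. Since $E\ge3$, we have $m_3t_3^2\to0$, so $\overline{mt^2}$ stays bounded. Moreover $\bar m$ has a positive limit, $\overline{\xi mt}\to(\xi_1-\xi_2)/N>0$, and $\overline{\xi t}\to+\infty$. The right side of (2) is thus negative for small $\delta$. Fixing such a $\delta$ and then a small $\varepsilon$ gives $\det B<0$, so $B$ has a negative eigenvalue.

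### Step 4: Final stage

For fixed Hessians, $B$ is continuous in $\alpha$. The strict inequalities $B_{11}<0$ and $\det B<0$ persist for $\alpha<1$ close to $1$. The matrix $B$ does not depend on the $z_k$, so we may take them all to be zero. ∎

## C Proof of Theorem 2(i)

### Step 1: Reduction to a variance bound

It suffices to show that $u^\top\bar G^{-1}Bu>0$ for every unit vector $u$. Define

$$w=\bar G^{-1}u,\qquad \Psi=\mathbb E[u^\top M_A^Ru],\qquad \|y\|_*^2=\frac1N\sum_k\|(G_k-\bar G)y\|^2 .$$

The last expression defines a seminorm with $\|y\|_*\le g_{\max}\|y\|$. Lemma 2 gives $\mathbb E\|(G_A-\bar G)w\|^2=\nu\|w\|_*^2$, and we have $\mathbb E\|M_A^Ru\|^2\le b^R\Psi$. By Cauchy–Schwarz,

$$u^\top\bar G^{-1}Bu=\Psi+\mathbb E\big\langle(G_A-\bar G)w,\,M_A^Ru\big\rangle\ge\Psi-\sqrt{\nu b^R\|w\|_*^2\,\Psi}.$$

It is therefore enough to prove

$$\nu b^R\|w\|_*^2<\Psi.\tag{3}$$

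### Step 2: General rules

Let $\tau=u^\top\bar Mu-a\ge0$. Apply Jensen's inequality to the spectral decomposition of $M_A$, and then to the random group. This gives

$$\Psi\ge(u^\top\bar Mu)^R=(a+\tau)^R>Ra^{R-1}\tau .$$

Let $\ell$ be a Lipschitz constant of $g$ on $[a,b]$. On this interval, $(g(m)-g(a))^2\le\ell^2(m-a)$. Hence

$$\frac1N\sum_k\|(G_k-g(a)I)u\|^2\le\ell^2\tau .$$

The left side equals $\|u\|_*^2+\|(\bar G-g(a)I)u\|^2$. Using the identity $g(a)w=u-\bar G^{-1}(\bar G-g(a)I)u$, we obtain

$$\|w\|_*^2\le C_1\tau,\qquad C_1=\frac{\ell^2}{g(a)^2}\Big(1+\frac{g_{\max}}{g_{\min}}\Big)^2 .$$

Thus (3) holds whenever $K_{\rm eff}\ge aC_1\rho^R/R$.

### Step 3: The gradient rule

Now let $\tau'=L-u^\top\bar Hu\ge0$. Since $H_k^2\preceq LH_k$,

$$\|w\|_*^2\le L\,u^\top\bar H^{-1}u-1=u^\top(LI-\bar H)\bar H^{-1}u\le\tau'/\mu .$$

Jensen's inequality also gives $u^\top\bar Mu\ge(u^\top\bar Xu)^E$, so

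$$\Psi\ge(1-\alpha L+\alpha\tau')^{ER}>a^R\,\frac{\alpha ER\,\tau'}{1-\alpha L}.$$

This proves (3) with $C=(1-\alpha L)/(\alpha\mu E)$. ∎

## D Proof of Theorem 2(ii)

All constants in this section, including the meaning of "large $R$", depend only on $\mu,L,\alpha,E,q$. Put

$$\omega=\sqrt{ab},\qquad \lambda_0=\frac{a+b}2>\omega,\qquad a_p=a+p(\omega-a)\quad(0\le p\le1).$$

### Step 1: Three types of clients

Suppose that $g$ were affine on a subinterval of $[a,b]$. Then $q(h)=c_1+c_2(1-\alpha h)^E$ as polynomials. The conditions $q(0)=0$ and $q>0$ on $[\mu,L]$ would make $q$ matched.

We can therefore choose $m_1,m_2,m_3\in(a,\omega)$ so that the points $(m_i,g(m_i))$ are not collinear. Let $u=(1,1,1)^\top/\sqrt3$ and $U=I-2uu^\top$. For a unit vector $e\perp u$, to be chosen later, define

$$M_+=\operatorname{diag}(m_1,m_2,m_3),\qquad M_-=UM_+U,\qquad M_0=aI+(b-a)ee^\top .$$

Each has spectrum in $[a,b]$, and so comes from an admissible Hessian $(I-M^{1/E})/\alpha$. Let $G_+,G_-,G_0$ be their images under $g$.

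The vectors $u$, $M_+u$, $G_+u$ are linearly independent. Hence the projections $x$ and $y$ of $M_+u$ and $G_+u$ onto $u^\perp$ form a basis of $u^\perp$.

The population has $n$ clients of type $+$, $n$ of type $-$, and $N-2n$ of type $0$, all with $z_k=0$. We call types $\pm$ *special*. A group with fractions $(p\pm s)/2$ of these two types has $|s|\le p$ and

$$M_A=M(p,s):=(1-p)M_0+\frac{p+s}2M_++\frac{p-s}2M_- .$$

Define $G(p,s)$ in the same way, and let

$$\psi(p,s)=u^\top G(p,s)M(p,s)^Ru .$$

Conjugation by $U$ permutes the clients, so $B$ commutes with $U$. Thus $u$ is an eigenvector of $B$, with eigenvalue $\mathbb E[\psi(p,s)]$. We will make this number negative.

By construction,

$$M(p,s)u=d_pu+sx,\qquad G(p,s)u=\gamma_pu+sy,\tag{4}$$

where $d_p\in[a,a_p]$ and $\gamma_p\in(0,g_{\max}]$ are affine in $p$ and independent of $e$. We will also use

$$\psi(p,-s)=\psi(p,s),\qquad \psi(p,s)\le g_{\max}b^R,\qquad \psi(p,0)\le g_{\max}a_p^R .\tag{5}$$

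These follow from conjugation by $U$, the operator norm bound, and (4), respectively.

### Step 2: Choosing the slow direction

**Lemma 3.** *There are $c_0>0$ and $p_0\in(0,\frac12]$ with the following properties.*

*(a) For every $K\ge2$, some $e$ satisfies, for all $R$,*

$$\psi(1/K,\pm1/K)\le-c_0\lambda_0^R/K^2+g_{\max}\omega^R .$$

*(b) Some $e$ satisfies, for all $R$ and all $|s|\le p\le p_0$,*

$$\psi(p,s)\le-c_0s^2(1-p)^Rb^R+g_{\max}a_p^R .$$

*Proof.* Consider the compact set of triples $(e,p,s)$ with $|s|\le p\le\frac12$. The matrix $M(p,s)$ is the sum of $(1-p)(b-a)ee^\top$ and a matrix with spectrum in $[a,a_p]$. Its two lower eigenvalues thus lie in $[a,a_p]$. Its top eigenvalue satisfies

$$\lambda\ge a+(1-p)(b-a)\ge\max\{\lambda_0,\,(1-p)b\}.$$

Since $\lambda_0>a_p$, the top eigenvalue is simple and its unit eigenvector $v$ is not orthogonal to $e$. Fix the sign of $v$ by requiring $e^\top v>0$. Then $v$ is continuous in $(e,p,s)$ and odd in $e$. Define

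$$h_1=\frac{x^\top v}{\lambda-d_p},\qquad h_2=\gamma_ph_1+y^\top v .$$

By (4) and the eigenvalue equation, $u^\top v=sh_1$ and $u^\top G(p,s)v=sh_2$. Separating the top eigenvalue of $M(p,s)^R$ gives

$$\psi(p,s)\le s^2h_1h_2\lambda^R+g_{\max}a_p^R.\tag{6}$$

If $h_1=h_2=0$, then $v$ is orthogonal to $x$, $y$ and $u$, which is impossible. By compactness, $h_1^2+h_2^2\ge4c_0$ for some $c_0>0$.

For fixed $(p,s)$, the function $h_1+h_2$ is continuous and odd on the circle of unit vectors $e\perp u$. It therefore has a zero. At that zero, $h_1h_2\le-2c_0$.

For (a), take such a zero at $(p,s)=(1/K,1/K)$ and apply (5) and (6). For (b), take one at $(0,0)$. By continuity, this $e$ gives $h_1h_2\le-c_0$ whenever $|s|\le p\le p_0$, for some $p_0>0$. Apply (6) again. ∎

It remains to choose $n$. Write $\pi=2n/N$, and let $J=Kp$ be the number of special clients in the group. Then $\mathbb E[J]=K\pi$, and sampling without replacement gives

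$$\mathbb E\binom Jj\le\frac{(K\pi)^j}{j!}\qquad(j\ge0).\tag{7}$$

### Step 3: Small groups, $K\le R$

Take $e$ from Lemma 3(a) and $n=\lceil N\rho^{-R/2}\rceil$. Since $N\ge3$, we have $2n\le N$ for large $R$. Let $P_1=\Pr(J=1)$. We claim that, for large $R$,

$$P_1\ge\rho^{-R/2},\qquad \mathbb E[\psi\,\mathbf 1_{J\ge2}]\le4Rg_{\max}\omega^RP_1.\tag{8}$$

Suppose first that $n=1$. Then $N\le\rho^{R/2}$, and

$$P_1=\frac{2K(N-K)}{N(N-1)}\ge\frac2N,\qquad \frac{\Pr(J=2)}{P_1}=\frac{K-1}{2(N-K)}\le R .$$

A group with $J=2$ has $s=0$, so (8) follows from (5).

Suppose next that $n\ge2$. Then $2\rho^{-R/2}\le\pi\le4\rho^{-R/2}$, so $K\pi\le\frac12$ for large $R$. By (7),

$$P_1\ge\mathbb E[J-J(J-1)]\ge\frac{K\pi}2,\qquad \Pr(J\ge2)\le\frac{(K\pi)^2}2\le4R\rho^{-R/2}P_1 .$$

Now (8) follows from (5) and $b^R\rho^{-R/2}=\omega^R$.

Groups with $J=0$ contribute at most $g_{\max}a^R=g_{\max}\omega^R\rho^{-R/2}\le g_{\max}\omega^RP_1$. Adding the three contributions,

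$$\mathbb E[\psi]\le P_1\Big(-\frac{c_0\lambda_0^R}{R^2}+(4R+2)g_{\max}\omega^R\Big).$$

This is negative for large $R$, because $\lambda_0>\omega$.

### Step 4: Large groups, $K>R$

Assume $R\ge6/p_0$. Take $e$ from Lemma 3(b) and $n=\lfloor N/R\rfloor$, so that $1/R\le\pi\le2/R$.

Let $\zeta=\max\{\rho,(\log\rho)/p_0\}$. Then $a_p\le a\exp(\zeta p)$ for all $p$, and $b\le a\exp(\zeta p)$ for $p>p_0$. Also $(1-6/R)^R\ge2^{-12}$, since $R\ge12$. Lemma 3(b) and (5) show that every group satisfies

$$\psi(p,s)\le g_{\max}a^R\exp(\zeta Rp)-2^{-12}c_0b^Rs^2\,\mathbf 1_{p\le6/R}.\tag{9}$$

**The positive term.** Put $\vartheta=\exp(\zeta R/K)-1$. Since $R<K$, convexity gives $\vartheta\le\exp(\zeta)R/K$. By (7),

$$\mathbb E[\exp(\zeta Rp)]=\mathbb E[(1+\vartheta)^J]\le\exp(K\pi\vartheta)\le\exp(2\exp\zeta)=:C_2 .$$

**The negative term.** Give the three types the labels $+1$, $-1$ and $0$. Then $s$ is the group average of the labels, and Lemma 2 gives $\mathbb E[s^2]=\nu\pi$.

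Given $J$, the special members of $A$ form a uniform $J$-subset of the $2n$ special clients. Applying Lemma 2 to this subset gives

$$\mathbb E[s^2\mid J]=\frac{J(2n-J)}{K^2(2n-1)} .$$

The product $J(2n-J)$ counts the ordered pairs $(i,j)$ of special clients with $i\in A$ and $j\notin A$. By symmetry, for any two distinct special clients $i,j$,

$$\frac{\mathbb E[s^2p]}{\mathbb E[s^2]}=\mathbb E[p\mid i\in A,\ j\notin A]=\frac1K\Big(1+(K-1)\frac{2n-2}{N-2}\Big)\le\frac1K+\pi\le\frac3R .$$

Markov's inequality now gives

$$\mathbb E[s^2\mathbf 1_{p\le6/R}]\ge\tfrac12\mathbb E[s^2]\ge\frac{\nu}{2R}.$$

Taking expectations in (9), we obtain

$$\mathbb E[\psi]\le C_2\,g_{\max}\,a^R-\frac{2^{-13}c_0\,b^R}{RK_{\rm eff}} .\tag{10}$$

### Step 5: Final stage

Choose $R_0$ so that Steps 3 and 4 apply for all $R\ge R_0$. Choose $c>0$ with $c<2^{-13}c_0/(C_2g_{\max})$, and small enough that $c\rho^R/R<2$ for $1\le R<R_0$.

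Since $K_{\rm eff}\ge K\ge2$, the hypothesis $K_{\rm eff}\le c\rho^R/R$ forces $R\ge R_0$. Either Step 3 or (10) then gives $\mathbb E[\psi]<0$. ∎

## E Proof of Theorem 3

For $q(h)=1-(1-\alpha h)^E$ we have $G_A=I-M_A$. The direction in (1) is

$$\theta^R-\theta^{R+1}=(I-M_A)M_A^R(\phi-\theta_A^\star).$$

The matrix $(I-M_A)M_A^R$ is symmetric positive definite. Hence this direction is an unbiased estimate of $\nabla\widetilde F(\phi)$, and $B\succ0$. Multiplying $q$ by a positive constant preserves stability.

If $q$ is not matched, then $K_{\rm eff}\le c\rho^R/R$ for all large $R$, and Theorem 2(ii) supplies an unstable population. ∎

## F Discussion on the Scope of the Results

**Other losses.** Suppose that twice continuously differentiable losses share a minimizer and have Hessians $H_k$ there. By the chain rule, $B$ is the Jacobian of the expected meta-update direction at that point. Our theorems then describe linear stability of the minimizer. They make no global claim for non-quadratic losses, and they do not model the prototype terms of [1].

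**Relation to the bound in [1].** That bound assumes that differences between client gradients are uniformly bounded. Quadratics with unequal Hessians do not satisfy this assumption, so our examples lie outside its hypotheses.

**Worst-case nature.** The unstable populations depend on the parameters, and their negative eigenvalues can be small, so divergence can be slow. We do not claim that it occurs in the experiments of [1]. The threshold in Theorem 2 is tight in $N$, $K$ and $R$, but we have not optimized its dependence on the remaining parameters.
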